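# Any Nonincreasing Sequence of Optimal Root Radii Is Possible in Fixed-Order Control

Claude

*Autonomous unpublished manuscript*

**Abstract** For a strictly proper scalar plant of order $N$, let $\rho_d$ be the least root radius of the closed-loop polynomial over controllers of order $d$. It is known that $\rho_0\ge\dots\ge\rho_{N-1}=0$. We show that there is no other restriction: every nonincreasing sequence of $N-1$ nonnegative numbers, repetitions included, equals $(\rho_0,\dots,\rho_{N-2})$ for a real plant of order $N$, whether real or complex controllers are allowed. The same holds for the root abscissa, with numbers of any sign. Repetitions are nevertheless exceptional. With real controllers, $\rho_{d-e}=\rho_d>0$ holds on a set of plants of codimension exactly $e$ for $1\le e\le d\le N-2$, and almost every plant has a unique radius-optimal controller of each order $d\le N-2$. We also give a sharp lower bound on the number of active roots at every local minimizer with positive radius.

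**Keywords** root radius · root abscissa · fixed-order control · inverse problem

**Mathematics Subject Classification** 93D15, 90C26, 30C15

## 1 Introduction

The asymptotic decay rate of a linear feedback loop is determined by the roots of one polynomial $p$. In discrete time what matters is their largest modulus, the *root radius* $\rho(p)$. In continuous time it is their largest real part, the *root abscissa* $\alpha(p)$. Roots of modulus $\rho(p)$ are called *active*, and they are counted with multiplicity.

A *plant* of order $N\ge2$ is a ratio $b/a$ of coprime real polynomials, with $a$ monic of degree $N$ and $\deg b<N$. Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. A *controller* of order $d$ is a pair $(x,y)$ of polynomials over $\mathbb F$, with $x$ monic of degree $d$ and $\deg y\le d$. The closed-loop polynomials $ax+by$ form an affine family $\mathcal A_d(\mathbb F)$ of monic polynomials of degree $N+d$. For $d\le N-1$ it is defined by $N-1-d$ constraints. Put
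$$\rho_d=\min_{p\in\mathcal A_d(\mathbb F)}\rho(p),\qquad \alpha_d=\inf_{p\in\mathcal A_d(\mathbb F)}\alpha(p).$$

Eaton, Grundel, Gürbüzbalaban and Overton [5, Section 5] computed approximations to $\rho_d$ for one plant, saw them decrease, and explained that $\rho_{d+1}\le\rho_d$ always holds. Pole placement gives $\rho_{N-1}=0$. We ask what else can be said about this sequence. Must each additional controller state help? Does a failure to improve at one order limit what can happen at the next?

We show that monotonicity is the only restriction. Any $r_0\ge\dots\ge r_{N-2}\ge0$ are the optimal radii of a real plant of order $N$, and any real $r_0\ge\dots\ge r_{N-2}$ are the optimal abscissae of such a plant (Theorem 4.1). One plant serves for both fields, and we determine all of its optimal controllers. In particular, the optimal value can stagnate exactly, over any prescribed runs of orders and at any prescribed levels.

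Two further results describe stagnation of the radius for arbitrary plants. The main theorem of [5] implies that, for $d\le N-2$, *some* minimizer has at least $2d+2$ active roots. We prove that *every* local minimizer with positive radius has at least $2d+2-e$, where $e=\deg\gcd(x,y)$, and that this is sharp (Theorem 5.1). For real controllers, we show that stagnation at a positive value over $e$ steps has codimension exactly $e$, and that optimal controllers are generically unique (Theorem 5.3). Uniqueness was an assumption in the numerical comparison of [5].

We know of no earlier study of which sequences occur. The question is modeled on the theorem of Greenbaum, Pták and Strakoš [7] that any nonincreasing convergence curve is possible for GMRES. That theorem concerns linear least squares problems, whereas each $\rho_d$ is the value of a nonconvex problem. Blondel, Gürbüzbalaban, Megretski and Overton [1] solved the case of one constraint, which here is the single order $d=N-2$. For several constraints, Debus, Riener and Schabert [4] showed that a family containing a polynomial with all roots in a closed half-plane contains one with few distinct roots. Neither result compares different orders. Stagnation has been found in particular problems. Henrion and Overton [8] showed that $\alpha_0=\alpha_1=0>\alpha_2$ for the two-mass-spring plant with real controllers. For a different objective, Wang and Dong [12] showed that odd orders beyond seven do not improve the threshold in the Belgian chocolate problem.

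Section 2 treats constant sequences. Section 3 rewrites the constraints in terms of a linear functional and collects the lemmas we need. Section 4 proves the main theorem, and Section 5 treats active roots and generic plants. Section 6 gives an example, and Section 7 lists some open questions.

## 2 The Simplest Case

Suppose that every prescribed value equals $\gamma$. Take the shifted chain of integrators, $a=(z-\gamma)^N$ and $b=1$. If $d\le N-2$, then $p=ax+y$ satisfies $p^{(N-1)}(\gamma)=0$. The Gauss–Lucas theorem gives $\alpha(p)\ge\gamma$, with equality for $x=(z-\gamma)^d$ and $y=0$. Hence $\alpha_d=\gamma$, and also $\rho_d=\gamma$ if $\gamma\ge0$.

Here one constraint certifies the lower bound at all orders, and the optimal polynomial has a multiple root at $\gamma$. In general we will produce one such constraint and one such root for each run of equal values. All of them must come from a single plant.

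## 3 Closed-Loop Families and Linear Functionals

Let $\mathcal P_j$ be the space of polynomials of degree at most $j$, with $\mathcal P_{-1}=\{0\}$. Let $\|f\|$ be the largest modulus of a coefficient of $f$, and put $L=2N-2$. Real linear functionals are extended to complex polynomials by linearity.

### 3.1 Preliminary results for closed-loop polynomials

Given a plant, let $u\in\mathcal P_{N-1}$ be the inverse of $b$ modulo $a$. The *functional of the plant* assigns to a polynomial $f$ the coefficient $\ell(f)$ of $z^{-1}$ in the expansion of $fu/a$ at infinity. The next lemma is a form of Rantzer's equivalence between feedback stabilization and stable partial realization [10]; see also [3, 6].

**Lemma 3.1 (Moment form)**

(i) *Let $0\le d\le N-2$ and $k=N-1-d$. A monic polynomial $p$ over $\mathbb F$ of degree $N+d$ lies in $\mathcal A_d(\mathbb F)$ if and only if $\ell(ph)=0$ for all $h\in\mathcal P_{k-1}$.*

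(ii) *Let $a$ be real and monic of degree $N$. Suppose that a real functional $\ell$ vanishes on all multiples of $a$, and that $\ell(a/(z-t))\ne0$ for each root $t$ of $a$. Then $\ell$ is the functional of a plant with denominator $a$.*

*Proof* (i) Let $y$ be the remainder of $pu$ modulo $a$. Then $p\in\mathcal A_d(\mathbb F)$ exactly when $\deg y\le d$, and in that case $x=(p-by)/a$. The number $\ell(pz^i)$ is the coefficient of $z^{-i-1}$ in $y/a$. These coefficients vanish for $0\le i<k$ exactly when $\deg y\le N-1-k=d$.

(ii) The linear map $u\mapsto\ell$ from $\mathcal P_{N-1}$ to the functionals vanishing on multiples of $a$ is injective, and hence bijective. Since $\ell(a/(z-t))=u(t)$, the corresponding $u$ is coprime to $a$. Let $b$ be its inverse modulo $a$. ∎

**Lemma 3.2 (Common roots)** *Let $(x,y)$ and $(\tilde x,\tilde y)$ be controllers of orders $d$ and $\tilde d$. If their closed-loop polynomials $p$ and $\tilde p$ have a common divisor of degree greater than $d+\tilde d$, then $y/x=\tilde y/\tilde x$.*

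*Proof* Put $\Delta=x\tilde y-\tilde xy\in\mathcal P_{d+\tilde d}$. Then $\tilde yp-y\tilde p=a\Delta$ and $x\tilde p-\tilde xp=b\Delta$. As $a$ and $b$ are coprime, the common divisor divides $\Delta$, so $\Delta=0$. ∎

### 3.2 An inequality for roots in a half-plane

The following lemma takes over the role of the Gauss–Lucas theorem in Section 2. It is proved in the Appendix.

**Lemma 3.3 (Half-plane inequality)** *Let $m\ge2$, $\kappa\ge1$, $D=m+\kappa-1$, and $c_j=\binom{D-1-j}{\kappa-1}$ for $0\le j<m$. There is $\delta>0$ such that every complex polynomial $Q=\sum_jQ_js^j$ of degree $D$ with $\alpha(Q)\le0$ satisfies*
$$\Big|\sum_{j<m}c_jQ_j\Big|\ge\delta\max_{j<m}|Q_j|.$$

## 4 Prescribing the Optimal Values

A *run* of a nonincreasing sequence is a maximal interval of indices on which it is constant. It may consist of one index.

**Theorem 4.1 (Any sequence is possible)** *Let $N\ge2$ and let $r_0\ge\dots\ge r_{N-2}$ be real. There is a plant of order $N$, with real poles, for which the following hold both for $\mathbb F=\mathbb R$ and for $\mathbb F=\mathbb C$.*

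(a) *For $0\le d\le N-2$ we have $\alpha_d=r_d$, and the infimum is attained.*

(b) *For each run $d_0,\dots,d_1$ with value $\gamma$, there is a real coprime controller of order $d_0$ with closed-loop polynomial*
$$p_*=(z-\gamma)^{d_0+d_1+2}\,w,$$
*where all roots of $w$ have real part less than $\gamma$. For $d_0\le d\le d_1$, the minimizers of $\alpha$ on $\mathcal A_d(\mathbb F)$ are exactly the products $gp_*$, where $g$ is monic over $\mathbb F$ of degree $d-d_0$ and its roots have real part at most $\gamma$.*

(c) *If $r_{N-2}\ge0$, then* (a) *and* (b) *also hold with $\rho$ in place of $\alpha$ and moduli in place of real parts.*

We build $\ell$ from pieces of rapidly decreasing size, one supported near each prescribed value. This alone would give the values approximately. A fixed point argument makes the upper bounds exact, and Lemma 3.3 gives the matching lower bounds.

### 4.1 Construction of the functional

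Let $\gamma_1<\dots<\gamma_B$ be the distinct values of the sequence, with $\gamma_\nu$ occurring $\kappa_\nu$ times. Add $\gamma_{B+1}=\gamma_B+1$ and $\kappa_{B+1}=1$. Put $K_\nu=\kappa_1+\dots+\kappa_\nu$, so that $K_0=0$ and $K_B=N-1$. For $\nu\le B$, the run with value $\gamma_\nu$ extends from $d_0=N-1-K_\nu$ to $d_1=N-2-K_{\nu-1}$. Set
$$m_\nu=d_0+d_1+2=2N-1-K_\nu-K_{\nu-1},\qquad \chi_\nu=(z-\gamma_\nu)^{m_\nu}.$$
Then
$$2K_{\nu-1}+m_\nu+\kappa_\nu-1=L,\qquad m_\nu-\kappa_\nu+1=2(N-K_\nu)\ge2.\tag{1}$$

For small $\varepsilon>0$ define
$$t_\nu=\gamma_\nu+\varepsilon,\qquad A_\nu=\prod_{\mu\le\nu}(z-t_\mu)^{\kappa_\mu},$$
and let $\bar A_\nu$ be the limit of $A_\nu$ as $\varepsilon\to0$.

For $\nu\le B$, let $\mathcal W_\nu$ be a closed ball of real monic polynomials of degree $K_{\nu-1}$, centered at $\bar A_{\nu-1}$. Thus $\mathcal W_1=\{1\}$. Choose the positive radius so small that all roots of all members of $\mathcal W_\nu$ have real part less than $\gamma_\nu$, and also modulus less than $\gamma_\nu$ if $\gamma_1\ge0$.

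Let $W=(w_1,\dots,w_B)\in\mathcal W=\prod_\nu\mathcal W_\nu$. We define real functionals $\sigma_{B+1},\dots,\sigma_1$ in this order, writing
$$\tau_\nu=\sum_{\mu>\nu}\sigma_\mu,\qquad \eta_\nu=\sum_{\mu<\nu}\sigma_\mu,\qquad M_\nu=\sigma_\nu(1).$$
Start with $\sigma_{B+1}(f)=f(t_{B+1})$. For $\nu\le B$ put
$$\phi_\nu=w_\nu A_{\nu-1}\chi_\nu,\qquad \sigma_\nu(f)=-\tau_\nu\big(\phi_\nu\,T_\nu(f/\phi_\nu)\big),$$
where $T_\nu$ takes the Taylor polynomial of degree $\kappa_\nu-1$ at $t_\nu$. This is well defined because $\phi_\nu(t_\nu)\ne0$, and it is continuous in $W$. By (1), the argument of $\tau_\nu$ lies in $\mathcal P_L$. By construction, $\sigma_\nu$ vanishes on multiples of $(z-t_\nu)^{\kappa_\nu}$, and
$$(\sigma_\nu+\tau_\nu)(\phi_\nu g)=0\qquad(g\in\mathcal P_{\kappa_\nu-1}).\tag{2}$$

Throughout this section, estimates refer to $\varepsilon\to0$, and their constants depend only on the sequence and on $\mathcal W$. In particular, they are uniform in $W$. We write $X\asymp Y$ if $X=O(Y)$ and $Y=O(X)$.

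**Lemma 4.2 (Sizes of the pieces)** *For $1\le\nu\le B$ and $0\le i<\kappa_\nu$,*
$$|M_\nu|\asymp\varepsilon^{-(m_\nu+\kappa_\nu-1)}|M_{\nu+1}|,\qquad |\sigma_\nu((z-t_\nu)^i)|\asymp\varepsilon^i|M_\nu|.\tag{3}$$
*In particular, $M_\nu\neq0$. For $0\le\nu\le B$ and $f\in\mathcal P_L$,*
$$\tau_\nu(f)=M_{\nu+1}\big(f(\gamma_{\nu+1})+O(\varepsilon\|f\|)\big).\tag{4}$$

*Proof* Equation (4) holds for $\nu=B$. Assume it for some $\nu\ge1$, drop the subscript $\nu$, and put $\psi=w_\nu A_{\nu-1}$. With $z=t+\varepsilon s$,
$$\frac{(z-t)^i}{\phi(z)}=\frac{\varepsilon^{i-m}s^i(1+s)^{-m}}{\psi(t+\varepsilon s)}.$$
The Taylor coefficient of $(z-t)^j$ is therefore $O(\varepsilon^{i-m-j})$. Keeping the term $j=\kappa-1$ gives
$$T\big((z-t)^i/\phi\big)=\varepsilon^{i-m-\kappa+1}\left[\binom{-m}{\kappa-1-i}\frac{(z-t)^{\kappa-1}}{\psi(t)}+O(\varepsilon)\right].$$
Multiply by $\phi$ and apply (4). The binomial coefficient is nonzero, and $\psi(t)$, $\phi(\gamma_{\nu+1})$ and $\gamma_{\nu+1}-t$ are bounded and bounded away from zero. Hence
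$$|\sigma((z-t)^i)|\asymp\varepsilon^{i-m-\kappa+1}|M_{\nu+1}|,$$
which proves (3).

Expanding $f$ at $t$ now gives $\sigma_\nu(f)=M_\nu(f(\gamma_\nu)+O(\varepsilon\|f\|))$. Since $M_{\nu+1}=O(\varepsilon|M_\nu|)$, equation (4) follows for $\nu-1$. ∎

**Lemma 4.3 (Localization)** *Let $2\le\nu\le B$ and $f\in\mathcal P_L$. Suppose that $|\eta_\nu(fh)|\le E\|h\|$ for all real $h\in\mathcal P_{K_{\nu-1}-1}$. Then*
$$\|f\bmod A_{\nu-1}\|=O(\varepsilon^2E/|M_\nu|).$$

*Proof* Fix $\mu<\nu$ and write $t=t_\mu$, $\kappa=\kappa_\mu$ and $\hat A=A_{\nu-1}/(z-t)^\kappa$. Expand $f\hat A=\sum_jf_j(z-t)^j$, and put
$$\theta_l=\sigma_\mu((z-t)^l)/(M_\mu\varepsilon^l)\qquad(0\le l<\kappa).$$
By (3), $|\theta_l|\asymp1$. Take $h=\hat A(z-t)^i$ with $0\le i<\kappa$. Only $\sigma_\mu$ contributes to $\eta_\nu(fh)$, so
$$\sum_{j=0}^{\kappa-1-i}\theta_{i+j}\,\varepsilon^jf_j=O\big(E/(|M_\mu|\varepsilon^{i})\big).$$
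This is a triangular system for the numbers $\varepsilon^jf_j$, with pivots $\theta_{\kappa-1}$. Thus $f_j=O(E/(|M_\mu|\varepsilon^{2\kappa-2}))$ for $j<\kappa$.

By (3) and (1),
$$|M_\mu|\varepsilon^{2\kappa-2}\asymp\varepsilon^{-2(N-K_\mu)}|M_{\mu+1}|,$$
and $M_\nu=O(|M_{\mu+1}|)$. Hence $f_j=O(\varepsilon^2E/|M_\nu|)$. Since $\hat A(t)$ is bounded away from zero, the first $\kappa$ Taylor coefficients of $f$ at $t$ obey the same bound. The distances between the nodes $t_\mu$ do not depend on $\varepsilon$, so Hermite interpolation completes the proof. ∎

### 4.2 The upper bounds

Put $\ell=\sigma_1+\dots+\sigma_{B+1}$.

**Lemma 4.4 (Exact feasibility)** *For every sufficiently small $\varepsilon$ there is $W\in\mathcal W$ such that*
$$\ell(w_\nu\chi_\nu h)=0\qquad(1\le\nu\le B,\ h\in\mathcal P_{K_\nu-1}).\tag{5}$$

*Proof* Let $W\in\mathcal W$, $2\le\nu\le B$ and $K=K_{\nu-1}$. Consider the square real linear system for $v_\nu\in\mathcal P_{K-1}$ given by
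$$\eta_\nu(v_\nu\chi_\nu h)=-\tau_{\nu-1}(w_\nu\chi_\nu h)\qquad(h\in\mathcal P_{K-1}).\tag{6}$$
The polynomial $\chi_\nu$ has a bounded inverse modulo $A_{\nu-1}$. Lemma 4.3 with $E=0$ therefore shows that the system is nonsingular. Its right side is $O(|M_\nu|\,\|h\|)$ by (4), so the same lemma gives $v_\nu=O(\varepsilon^2)$. Put $v_1=0$.

The map $W\mapsto(A_{\nu-1}+v_\nu)_{\nu\le B}$ is continuous, and its values lie within $O(\varepsilon)$ of the center of $\mathcal W$. For small $\varepsilon$ it has a fixed point, by Brouwer's theorem.

At the fixed point, $w_\nu\equiv v_\nu$ modulo $A_{\nu-1}$. The functional $\eta_\nu$ vanishes on multiples of $A_{\nu-1}$, so (6) gives (5) for $h\in\mathcal P_{K_{\nu-1}-1}$. For the same reason, (2) gives (5) for $h\in A_{\nu-1}\mathcal P_{\kappa_\nu-1}$. These two spaces span $\mathcal P_{K_\nu-1}$. ∎

From now on $W$ is such a fixed point. The functional $\ell$ vanishes on multiples of $a=A_{B+1}$, which has degree $N$. Moreover, $\ell(a/(z-t_\nu))$ is a nonzero multiple of $\sigma_\nu((z-t_\nu)^{\kappa_\nu-1})\ne0$. By Lemma 3.1, $\ell$ is the functional of a plant $b/a$, and (5) says that
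$$w_\nu\chi_\nu\in\mathcal A_{N-1-K_\nu}(\mathbb R).\tag{7}$$

### 4.3 The lower bounds

**Lemma 4.5 (Forced multiple root)** *For every sufficiently small $\varepsilon$ and every $\nu\le B$, each $q\in\mathcal A_{N-2-K_{\nu-1}}(\mathbb C)$ with $\alpha(q)\le\gamma_\nu$ is divisible by $\chi_\nu$.*

*Proof* Write $K=K_{\nu-1}$ and $\gamma'=\gamma_{\nu+1}$, and drop the subscript $\nu$ from $\gamma,\kappa,m,w$. Put $\omega=z-\gamma$ and $D=m+\kappa-1$. By (1) and Lemma 3.1, $\deg q=K+D$ and
$$\ell(qh)=0\qquad(h\in\mathcal P_K).\tag{8}$$
All estimates below are uniform in $q$.

*Step 1: separating $K$ roots.* If $K=0$, put $q_1=1$. Otherwise, (8) and (4) give
$$\eta_\nu(qh)=-\tau_{\nu-1}(qh)=O(|M_\nu|\,\|q\|\,\|h\|)\qquad(h\in\mathcal P_{K-1}).$$
By Lemma 4.3, $q\bmod A_{\nu-1}=O(\varepsilon^2\|q\|)$.

It follows that, for small $\varepsilon$, every such $q$ has at least $K$ roots with real part below $(\gamma_{\nu-1}+\gamma)/2$. Indeed, along a sequence of counterexamples with $\varepsilon\to0$, a subsequence of $q/\|q\|$ would converge to a nonzero multiple of $\bar A_{\nu-1}$. This would contradict Hurwitz's theorem.

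Choose $K$ such roots $\zeta_i$ and put $q_1=\prod_i(1+\omega/(\gamma-\zeta_i))$. In either case $q=q_1q_2$, where $q_1(\gamma)=1$, $\|q_1\|=O(1)$, $\deg q_2=D$ and $\alpha(q_2)\le\gamma$.

*Step 2: the certifying constraint.* Put $\lambda_j=\ell(w\omega^j)$. By (5),
$$\lambda_j=0\qquad(m\le j\le K+D).\tag{9}$$
For $1\le i\le m$, let $R_i$ be the Taylor polynomial of degree $i-1$ of $1/A_\nu$ at $\gamma$. Then $A_\nu R_i=1+\omega^ih$ with $h\in\mathcal P_{K_\nu-1}$. Using (5), and then the fact that $\sigma_1,\dots,\sigma_\nu$ vanish on multiples of $A_\nu$, we obtain
$$\lambda_{m-i}=\ell(w\omega^{m-i}A_\nu R_i)=\tau_\nu(w\omega^{m-i}A_\nu R_i).$$
The last argument lies in $\mathcal P_L$ by (1). Since $1/A_\nu=(-\varepsilon)^{-\kappa}(1-\omega/\varepsilon)^{-\kappa}/A_{\nu-1}$,
$$R_i=(-\varepsilon)^{-\kappa}\varepsilon^{1-i}\left[\binom{i+\kappa-2}{\kappa-1}\frac{\omega^{i-1}}{A_{\nu-1}(\gamma)}+O(\varepsilon)\right].$$

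The number $C=w(\gamma')(\gamma'-\gamma)^{m-1}A_\nu(\gamma')/A_{\nu-1}(\gamma)$ is independent of $i$ and bounded away from zero. Applying (4) and setting $j=m-i$ gives
$$\lambda_j=\Gamma\,\varepsilon^j\big(c_j+O(\varepsilon)\big)\qquad(0\le j<m),\tag{10}$$
where $\Gamma=CM_{\nu+1}(-\varepsilon)^{-\kappa}\varepsilon^{1-m}\ne0$ and $c_j$ is as in Lemma 3.3.

*Step 3: rescaling.* By (9), (10) and the properties of $q_1$, the number $\ell(wq_1\omega^j)$ equals $\Gamma\varepsilon^j(c_j+O(\varepsilon))$ for $j<m$, and it vanishes for $m\le j\le D$. Write $Q(s)=q_2(\gamma+\varepsilon s)=\sum_jQ_js^j$. Taking $h=w$ in (8) yields
$$0=\ell(wq_1q_2)=\Gamma\sum_{j<m}\big(c_j+O(\varepsilon)\big)Q_j.$$
Since $\alpha(Q)\le0$, Lemma 3.3 gives
$$\delta\max_{j<m}|Q_j|\le O(\varepsilon)\max_{j<m}|Q_j|.$$
For small $\varepsilon$ this forces $Q_0=\dots=Q_{m-1}=0$. ∎

*Proof of Theorem 4.1* Fix $\varepsilon$ small enough for the preceding lemmas. Consider the run $d_0,\dots,d_1$ with value $\gamma=\gamma_\nu$. By (7), $p_*=w_\nu\chi_\nu$ comes from a real controller $(x_*,y_*)$ of order $d_0$. The choice of $\mathcal W_\nu$ gives the stated location of the roots of $w_\nu$.

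For $d_0\le d\le d_1$, every product $gp_*$ in (b) belongs to $\mathcal A_d(\mathbb F)$ and has abscissa $\gamma$. Conversely, let $p=ax+by\in\mathcal A_d(\mathbb C)$ satisfy $\alpha(p)\le\gamma$. Lemma 4.5, applied to $(z-\gamma+1)^{d_1-d}p$, shows that $\chi_\nu$ divides $p$. Thus $\alpha(p)=\gamma$, which proves (a).

The pair $(x_*,y_*)$ is coprime. Otherwise, cancelling a linear factor would give a member of $\mathcal A_{d_0-1}(\mathbb C)$ with abscissa at most $\gamma<r_{d_0-1}$, contrary to (a). Since $m_\nu>d+d_0$, Lemma 3.2 gives $y/x=y_*/x_*$. Hence $(x,y)=(gx_*,gy_*)$ for a monic $g$, which proves (b).

Finally, if $r_{N-2}\ge0$ then $\rho(p_*)=\gamma$. Part (c) follows from (a), (b) and the inequality $\rho\ge\alpha$. ∎

**Remark 4.6** If $r_{N-2}>0$, no plant of lower order has these optimal radii, since such a plant has $\rho_{N-2}=0$.

## 5 Active Roots and Generic Plants

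We now consider the root radius for an arbitrary plant.

### 5.1 Active roots of every minimizer

**Theorem 5.1 (Activity with defect)** *Let $(x,y)$ be a local minimizer of $\rho(ax+by)$ among controllers of order $d$ over $\mathbb F$, with value $r>0$. Let $g=\gcd(x,y)$ be monic of degree $e$. Then $(ax+by)/g$ has at least $2d+2-e$ roots of modulus $r$. For all $0\le e\le d\le N-2$, equality holds at a global minimizer for some plant of order $N$.*

The proof shrinks the active roots, as in [5]. It uses the dimension count behind the equioscillation theorem with defect in rational approximation [11, Chapter 24].

*Proof* Write $x=gx_0$, $y=gy_0$, $p_0=ax_0+by_0$ and $p=gp_0$. Shrinking the roots of $g$ slightly does not increase the radius, so it gives another local minimizer with value $r$. We may therefore assume that all roots of $g$ have modulus less than $r$. Let $q$ be the monic factor of $p_0$ formed from its roots of modulus $r$. Its coefficients lie in $\mathbb F$. Suppose that $n_A=\deg q\le2d+1-e$.

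We claim that the map $(\xi,\upsilon)\mapsto(a\xi+b\upsilon)\bmod q$ takes $\mathcal P_{d-1}\times\mathcal P_d$ onto $\mathcal P_{n_A-1}$, all spaces being over $\mathbb F$. Choose $f_1,f_2$ with $f_1x_0+f_2y_0=1$, and put $c=af_2-bf_1$. Then
$$cy_0=a-f_1p_0,\qquad cx_0=f_2p_0-b.$$
Thus $c$ is invertible modulo $q$, because $a$ and $b$ are coprime, and
$$a\xi+b\upsilon\equiv c\,(y_0\xi-x_0\upsilon)\pmod q.$$
The map $(\xi,\upsilon)\mapsto y_0\xi-x_0\upsilon$ takes values in $\mathcal P_{2d-e}$. Its kernel is $\{(x_0h,y_0h):h\in\mathcal P_{e-1}\}$, so its rank is $2d+1-e$ and it is onto. This proves the claim.

Let $\tilde q(z)=\theta^{n_A}q(z/\theta)$ with $\theta<1$ close to $1$. The map in the claim remains onto modulo $\tilde q$, with a bounded right inverse, and $p\bmod\tilde q\to0$ as $\theta\to1$. Hence there are small $\xi,\upsilon$ such that $\tilde q$ divides $p+a\xi+b\upsilon$. The quotient is close to $p/q$, so all roots of the new polynomial have modulus less than $r$. This contradicts local optimality.

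For equality, apply Theorem 4.1(c) to a positive sequence having the run $d-e,\dots,d$. ∎

### 5.2 Stagnation is exceptional

In this subsection $\mathbb F=\mathbb R$ and all polynomials are real. Plants form an open subset of $\mathbb R^{2N}$. We use three standard facts [2]: sets defined by first-order formulas are semialgebraic, semialgebraic bijections preserve dimension, and a nonempty semialgebraic set contains a smooth submanifold of its own dimension.

Let $\mathcal H\subset\mathcal P_L^*\cong\mathbb R^{2N-1}$ be the open set of functionals with $\det(\ell(z^{i+j}))_{0\le i,j<N}\ne0$. By Kronecker's theorem on Hankel matrices (see [6]), the map
$$b/a\mapsto\big(\ell|_{\mathcal P_L},\ \ell(z^{L+1})\big)$$
is a semialgebraic bijection from the plants onto $\mathcal H\times\mathbb R$. By Lemma 3.1, the families $\mathcal A_d(\mathbb R)$ depend only on $\ell|_{\mathcal P_L}$. We may therefore compute codimensions in $\mathcal H$.

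The dilation $\ell_\theta(f)=\ell(f(\theta z))$, for $\theta>0$, preserves $\mathcal H$ and multiplies the roots of all feasible polynomials by $\theta$. So if $S\subset\{\rho_d>0\}$ is nonempty, semialgebraic and invariant under dilations, then
$$\operatorname{codim}\big(S\cap\{\rho_d=1\}\big)=\operatorname{codim}S+1.\tag{11}$$

**Lemma 5.2 (Normal space)** *Let $d\le N-2$, and let $Z\subset\mathcal H$ be a nonempty semialgebraic set on which $\rho_d=1$. There are $\ell\in Z$ and a subspace $V\subset\mathcal P_L$, with $\dim V=\operatorname{codim}Z$, such that $V$ contains a nonzero multiple of every polynomial that is optimal for $\ell$ at order $d$.*

*Proof* Take $\ell$ on a submanifold $Y\subset Z$ of dimension $\dim Z$, and let $V$ be the annihilator of its tangent space. Let $p$ be optimal and $k=N-1-d$. If $V\cap p\mathcal P_{k-1}=\{0\}$, then $\ell'\mapsto(\ell'(pz^i))_{0\le i<k}$ is a submersion from $Y$ to $\mathbb R^k$ at $\ell$. By the implicit function theorem, every monic polynomial of the same degree near $p$ is then feasible for some $\ell'\in Y$. Shrinking the roots of $p$ gives $\rho_d(\ell')<1$, a contradiction. ∎

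**Theorem 5.3 (Generic behavior)** *Consider real controllers and plants of order $N$.*

(a) *For $1\le e\le d\le N-2$, the plants with $\rho_{d-e}=\rho_d>0$ form a semialgebraic set of codimension exactly $e$.*

(b) *Outside a semialgebraic set of measure zero, $\rho_0>\dots>\rho_{N-2}>0$, and for each $d\le N-2$ the optimal controller is unique, is coprime, and gives at least $2d+2$ active roots.*

*Proof* (a) Let $S$ be the corresponding subset of $\mathcal H$. It is nonempty by Theorem 4.1. Apply Lemma 5.2 to $Z=S\cap\{\rho_d=1\}$, and let $p$ be optimal for $\ell$ at order $d-e$. For any distinct $s_1,\dots,s_e\in(-1,1)$, the polynomial $p\prod_i(z-s_i)$ is optimal at order $d$. Hence the space $U=\{h:ph\in V\}$ contains a nonzero polynomial vanishing at all the $s_i$.

If $\dim U\le e$, we could choose the points one at a time, each lowering the dimension, until no such polynomial remained. Therefore $\dim V\ge e+1$, and (11) gives $\operatorname{codim}S\ge e$.

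For the reverse inequality, put $m=2d+2-e$ and $K=N-2-d$, and consider
$$\ell(f)=\sum_{j<m}\lambda_j\frac{f^{(j)}(\gamma)}{j!}+\sum_{i=1}^K\beta_if(s_i),$$
where $\gamma>0$, $\lambda_j>0$, $\beta_i\neq0$ and $-\gamma<s_1<\dots<s_K<\gamma$. Let $w=\prod_i(z-s_i)$. The Hankel determinant is a polynomial in these parameters. It is not identically zero: if $\lambda_{d+1}\ne0$ and all later $\lambda_j$ are set to zero, Lemma 3.1(ii) gives a plant with denominator $(z-\gamma)^{d+2}w$. Thus $\ell\in\mathcal H$ on a nonempty open set of parameters, to which we restrict.

The polynomial $(z-\gamma)^mw$ is feasible at order $d-e$ and has radius $\gamma$. If $q\in\mathcal A_d(\mathbb R)$ had $\rho(q)<\gamma$, the Taylor coefficients of $wq$ at $\gamma$ would be positive. This would give $\ell(wq)>0$, contrary to Lemma 3.1(i). So $\rho_{d-e}=\rho_d=\gamma$.

The restriction of $\ell$ to $\mathcal P_L$ determines the parameters. First, $\gamma=\rho_d$. Next, since $L-m=2K+e$, it determines the first $2K$ moments of the $K$ nonzero masses $\beta_i(s_i-\gamma)^m$ at the points $s_i$. These determine the $s_i$ and $\beta_i$, and then the $\lambda_j$. Hence $\dim S\ge1+m+2K=2N-1-e$.

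(b) The condition $\rho_d=0$ implies $\ell(z^L)=0$. Together with (a), this proves the strict inequalities outside a set of positive codimension.

Now let $S\subset\mathcal H$ be the set where $\rho_d>0$ and there are at least two optimal polynomials of order $d$. Suppose that $S$ has codimension zero. By (11) and Lemma 5.2, there are $\ell\in S$ and a nonzero $G\in\mathcal P_L$ divisible by all of its optimal polynomials. In particular, there are only finitely many of them. Every optimal controller is then coprime, since a common factor could be replaced by any monic polynomial of the same degree with small roots.

Two divisors of $G$ of degree $N+d$ have a common divisor of degree at least $2(N+d)-L=2d+2$. By Lemma 3.2 the optimal controllers all coincide, which is a contradiction. So $S$ has positive codimension.

Finally, a unique optimal controller with positive radius is coprime, by the same replacement argument. Theorem 5.1 then gives $2d+2$ active roots. ∎

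## 6 An Example from Feedback Control

The following plant of order four can be checked by hand:
$$a=(z-1)^3(z+1),\qquad b=6(z-1)^3+49.$$
The zero controller gives radius $1$. For any controller of order at most one, $p=ax+by$ is congruent to $49y$ modulo $(z-1)^3$. Hence $p''(1)=0$, and $\rho(p)\ge1$ by the Gauss–Lucas theorem. On the other hand,
$$a\cdot(49z^2+8z+430)+b\cdot(15z^2-24z+10)=49z^6.$$
Thus $(\rho_0,\rho_1,\rho_2)=(1,1,0)$ over either field. A first-order controller does no better than the absence of feedback, while a second-order controller places every closed-loop pole at the origin.

## 7 Concluding Remarks

For plants of a given order, the optimal radii at low controller orders say nothing about those at higher orders beyond monotonicity. Several questions remain.

In [7] the eigenvalues can be prescribed together with the convergence curve, whereas our construction places all but one of the plant's poles near the values $r_d$. We do not know which sequences are compatible with a prescribed denominator, apart from the necessary condition $r_0\le\rho(a)$.

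Our functionals also combine pieces of very different sizes, and we have not studied which sequences occur for well-conditioned plants.

Finally, Theorem 5.3(a) treats one run at a time. It is natural to ask whether the codimensions of separate runs add.

## Appendix

### A.1 Proof of Lemma 3.3

We use two classical theorems; see [9].

- *Grace–Walsh–Szegő.* If a symmetric multiaffine polynomial vanishes at a point whose coordinates all lie in an open half-plane, then it vanishes at $(t,\dots,t)$ for some $t$ in that half-plane.
- *Eneström–Kakeya.* If $0<a_0\le\dots\le a_n$, then all roots of $\sum_ia_iz^i$ lie in the closed unit disk.

*Proof* For $\tilde c\in\mathbb C^m$, let $\Phi_{\tilde c}(t_1,\dots,t_D)=\sum_{j<m}\tilde c_jQ_j$, where $Q=\prod_i(s+t_i)$. This polynomial is symmetric and multiaffine. Its restriction to the diagonal is
$$F_{\tilde c}(t)=\sum_{j<m}\tilde c_j\binom Djt^{D-j}=t^\kappa G_{\tilde c}(t),\qquad G_{\tilde c}\in\mathcal P_{m-1}.$$
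For $\tilde c=c$, comparison of coefficients gives
$$F_c'(t)=\frac{D!}{(\kappa-1)!\,(m-1)!}\,t^{\kappa-1}(1+t)^{m-1}.$$
Put $v=1+t$. Then $F_c=F_c(-1)+O(v^m)$ as $v\to0$. Also $F_c(-1)\ne0$, since $F_c(0)=0$ and $F_c'$ has constant sign on $(-1,0)$. Therefore $G_c=F_c/(v-1)^\kappa$ is a nonzero multiple of the Taylor polynomial of degree $m-1$ of $(1-v)^{-\kappa}$, namely
$$\sum_{i<m}\binom{i+\kappa-1}{i}v^i.$$
By the Eneström–Kakeya theorem its roots satisfy $|v|\le1$, and $v=1$ is not a root. So $G_c$ has degree $m-1$ and all its roots satisfy $\operatorname{Re}t<0$.

By continuity there is $\delta>0$ such that the same is true of $G_{\tilde c}$ whenever $\max_j|\tilde c_j-c_j|\le\delta$. For these $\tilde c$, the Grace–Walsh–Szegő theorem shows that $\sum_{j<m}\tilde c_jQ_j\ne0$ for every $Q$ of degree $D$ with $\alpha(Q)<0$.

If such a $Q$ satisfied $|\sum_{j<m}c_jQ_j|<\delta|Q_i|$ for some $i<m$, then changing $c_i$ by less than $\delta$ would make the sum vanish. This proves the inequality when $\alpha(Q)<0$. The case $\alpha(Q)=0$ follows by taking limits. ∎
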